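# A Short Proof that DLL Search on Quantified Boolean Formulas Yields Clause/Term Resolution Deductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Search procedures for Quantified Boolean Formulas (QBFs) can justify their answers by Q-resolution on clauses and terms. Giunchiglia, Narizzano and Tacchella established this for DLL search with unit and monotone literals, and obtained from it the soundness and completeness of backjumping and learning. The hard part of their proof concerns a subroutine that repairs blocked resolutions. It needs an auxiliary class of clauses and a specially designed well-founded order.

We replace that analysis with a short induction on the length of the assignment, and give a self-contained proof of the same theorems for the same procedures. The assumptions are unchanged. The input is a closed prenex QBF whose clauses are non-tautological and universally reduced, splits respect the prefix, and the learning policy keeps a reason for each literal currently assigned as unit.

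## 1. Introduction

An unsuccessful run of the Davis-Logemann-Loveland procedure (*DLL*) (Davis, Logemann, & Loveland, 1962) can be read as a resolution refutation: each node receives a falsified clause, and these clauses are resolved on the way back to the root. For QBFs the natural target is Q-resolution (Kleine Büning, Karpinski, & Flögel, 1995), and the reading is less direct. Unit propagation may skip over unassigned universal variables. Such a variable can then occur with opposite signs in two clauses that have to be resolved, and Q-resolution forbids the step.

Giunchiglia, Narizzano and Tacchella (2006), henceforth GNT, overcome this with the procedure *Rec-Resolve*, which resolves away innermost literals until the obstruction disappears. Their main result is that the search tree corresponds to a clause or term resolution deduction (their Theorems 9 and 10), and that the resulting procedures with backjumping and learning are sound and complete (their Theorems 11 and 12). The difficulty is that the intermediate clauses of *Rec-Resolve* may be *satisfied* by the current assignment. GNT's appendix therefore introduces "contradictable" clauses, orders them, and shows by cases that each step stays in this class and descends in the order.

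Our proof never describes the intermediate clauses. When the reason for a literal $p$ is used, we pass to the assignment that preceded $p$. Under this shorter assignment the clause is still unsatisfied, so induction applies. Compared with GNT's proof, (*i*) there is no auxiliary class of clauses, (*ii*) there is no order on clauses, and (*iii*) one short induction gives the legality of the steps, termination and the form of the result. This induction, Lemma 2, is our contribution. The procedures and the theorems are GNT's.

Section 2 fixes the notation. Section 3 presents the calculus and the search procedure and proves the correspondence. Section 4 derives the result on backjumping and learning, and Section 5 discusses related work. Below, "resolution" means Q-resolution.

## 2. Quantified Boolean Logic

The complement of a literal $l$ is $\bar l$, and $\overline S=\{\bar l: l\in S\}$ for a set $S$ of literals. Throughout, we fix a QBF

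$$\varphi=Q_1z_1\ldots Q_nz_n\,\Phi ,$$

where each $Q_i$ is $\exists$ or $\forall$, and $\Phi$ is a set of clauses over the distinct variables $z_1,\ldots,z_n$. The literals $z_i$ and $\bar z_i$ have *quantifier* $Q_i$. Their *level* is one plus the number of alternations in $Q_i\ldots Q_n$. Thus inner literals have low levels, and literals of equal level have the same quantifier.

We use the game semantics. Players $\exists$ and $\forall$ assign their variables in prefix order, and $\exists$ wins exactly when $\Phi$ is satisfied. One of the two has a winning strategy, and $\varphi$ is *true* when that player is $\exists$.

An *assignment* is a sequence $\mu=l_1;\ldots;l_m$ of literals on distinct variables, and $\epsilon$ is the empty assignment. A literal is *$\mu$-true* if it occurs in $\mu$, *$\mu$-false* if its complement does, and *open at $\mu$* otherwise. We write $\overline\mu$ for the set of $\mu$-false literals.

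## 3. Resolution and *DLL* Search for QBFs

We describe the calculus first, then the search, and then relate the two.

### 3.1 Clause and Term Resolution

We use the standard duality to treat clauses and terms together. A *constraint* is a set of literals with no complementary pair, together with a *type*, $\exists$ or $\forall$.

- A clause is a constraint of type $\exists$.
- A term (conjunction of literals) $T$ is represented by the constraint $\overline T$ of type $\forall$.

A literal of a constraint is *primary* if its quantifier is the type of the constraint, and *secondary* otherwise. The constraint $min(W)$ is obtained from $W$ by deleting each secondary literal whose level is below that of all the primary ones. We call $W$ *minimal* if $W=min(W)$, that is, if its literals of minimum level are primary. Like GNT, we assume that the clauses of $\Phi$ have no complementary pair and are minimal.

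Let $W$ and $V$ be constraints in which $\bar l$ and $l$, respectively, occur as primary literals. A literal $b\in W\setminus\{\bar l\}$ *blocks* their resolution if $\bar b\in V$. If no literal does, their *resolvent* is the constraint of the same type

$$Resolve(W,V)=min\big((W\cup V)\setminus\{l,\bar l\}\big).$$

*Model generation* produces $min(M)$, where $M$ is any constraint of type $\forall$ such that $\overline M$ meets every clause of $\Phi$. A *deduction* is a sequence of constraints, each of which belongs to $\Phi$, comes from model generation, or is the resolvent of two earlier ones. All its members are minimal.

For completeness, we include the usual strategy argument for soundness.

**Lemma 1** *If the empty clause has a deduction, then $\varphi$ is false. If the empty term has one, then $\varphi$ is true.*

**Proof.** Fix a winning strategy for player $Q$. We show that every deducible constraint of type $Q$ has a true literal in every play following the strategy, and so is not empty.

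For $Q=\exists$ this holds for the clauses of $\Phi$. For $Q=\forall$ it holds for each $M$ as above, since a play falsifying all of $M$ satisfies $\Phi$. The property passes from $W$ and $V$ to $(W\cup V)\setminus\{l,\bar l\}$. It also passes from a constraint $W$ to $min(W)$. Indeed, if a play falsified $min(W)$, the opponent could repeat that play through the last variable of $min(W)$ and then falsify the deleted literals, which come later and are under the opponent's control. $\square$

### 3.2 *DLL* Based Procedures

The search keeps a *store* consisting of $\Phi$ and the learned constraints, of which there are initially none.

A constraint is *$\mu$-contradicted* if it has no $\mu$-true literal and all its primary literals are $\mu$-false. (For terms, GNT say "$\mu$-satisfied".) Directly from the definition:

$$\text{a }(\mu;l)\text{-contradicted constraint is }\mu\text{-contradicted iff it does not contain }\bar l\text{ as a primary literal.}\tag{1}$$

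A literal $l$ that is open at $\mu$ may be assigned in three ways.

- As *unit*, if the store contains a *reason for $l$ at $\mu$*. This is a constraint in which $l$ is primary and every other literal is either $\mu$-false, or else open, secondary and of lower level than $l$.
- As *monotone*, if every stored constraint in which $\bar l$ is primary has a $\mu$-true literal. When $l$ is universal, every clause of $\Phi$ containing $l$ must also have a $\mu$-true literal.
- As *split*, if every open literal with the other quantifier has lower level than $l$. In this case $\bar l$ may be assigned as split too.

When $\nu;p$ is a prefix of $\mu$, a reason for $p$ at $\nu$ is also called a *reason for $p$ in $\mu$*.

```
0 function Search(μ)
1   if (⟨a stored constraint W is μ-contradicted⟩) return W;
2   if (⟨each clause of Φ has a μ-true literal⟩) return ModelGenerate(μ);
3   l := ⟨a literal to be assigned as unit, as monotone or as split⟩;
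4   if (⟨l is assigned as unit⟩) V := ⟨a stored reason for l at μ⟩;
5   W := Search(μ;l);
6   if (⟨l is assigned as split⟩ and Flip(W,l)) V := Search(μ;¬l);
7   if (⟨a call at line 5 or 6 returned a μ-contradicted constraint⟩)
        return ⟨one such constraint⟩;
8   W := Rec-Resolve(W,V,l,μ);
9   Learn(μ,W); return W.

0 function Rec-Resolve(W,V,l,μ)
1   while (⟨some literal blocks the resolution of W and V on l⟩)
2       e := ⟨a literal of minimum level in W⟩;
3       W := Resolve(W, ⟨a stored reason for ¬e in μ⟩);
4   return Resolve(W,V).
```

Figure 1: The procedures *Search* and *Rec-Resolve*. In the code, ¬l stands for $\bar l$.

Figure 1 contains GNT's three search procedures as special cases. After a split, line 8 may equally call $Rec\text{-}Resolve(V,W,\bar l,\mu)$. All choices are arbitrary, subject to the following requirements.

1. $Flip(W,l)$ decides whether the second branch is explored. It must be true if $\bar l$ is a primary literal of $W$.
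2. $ModelGenerate(\mu)$ applies model generation to a $\mu$-contradicted $M$ that contains no complement of a universal literal assigned as monotone in $\mu$. Such an $M$ exists: put into $\overline M$ the earliest true literal of each clause. By definition, a universal monotone literal is never the earliest.
3. $Learn(\mu,W)$ may store $W$ and may discard learned constraints, provided that each literal of $\mu$ assigned as unit retains a stored reason in $\mu$.

A run is *stuck* if it needs a reason that is not in the store or attempts a blocked resolution. Up to such a point, all the constraints it handles are deducible, and hence minimal. We have to prove that it never gets stuck and that it terminates.

### 3.3 From Search Trees to Deductions

An example from GNT's appendix shows where the difficulty lies:

$$\exists x_1\forall y_1\exists x_2\forall y_2\exists x_3\exists x_4\,\{\{\bar x_4\},\{x_2,y_2,x_4\},\{\bar y_2,x_3\},\{\bar x_1,\bar y_1,\bar x_3\},\{x_1,y_1,\bar x_2,\bar x_3\}\}.$$

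Take $\mu=\bar x_4;x_2;y_2;x_3$ and $l=\bar x_1$, with $y_2$ assigned as monotone and the others as unit. The last clause is $(\mu;l)$-contradicted, and $y_1$ blocks its resolution with the reason for $l$. The loop of *Rec-Resolve* computes

$$\{x_1,y_1,\bar x_2,\bar x_3\}\ \to\ \{x_1,y_1,\bar x_2\}\ \to\ \{x_1,y_1,y_2,x_4\}\ \to\ \{x_1\}.\tag{2}$$

The third clause contains the $\mu$-true literal $y_2$, which came from the reason for $x_2$. However, that clause has no true literal under the assignment preceding $x_2$, and the rest of the computation uses only this shorter assignment.

To turn this observation into an induction, we isolate the loop in the procedure *Peel* of Figure 2, which serves only for the analysis.

```
0 function Peel(W,k,ν)
1   while (⟨W has a literal of level < k⟩)
2       e := ⟨a literal of minimum level in W⟩;
3       if (⟨e is not ν-false⟩) return W;
4       W := Resolve(W, ⟨a reason for ¬e in ν⟩);
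5   return W.
```

Figure 2: The procedure *Peel*.

**Lemma 2** *Let $W$ be a minimal constraint with no $\nu$-true literal. Consider any run of $Peel(W,k,\nu)$ in which a reason is supplied whenever line 4 asks for one. Then no resolution is blocked, the run terminates, and its result is a subset of $W\cup\overline\nu$.*

**Proof.** We use induction on the length of $\nu$. If $\nu=\epsilon$, the run returns $W$.

Let $\nu=\rho;p$. Until $\bar p$ is selected at line 2, the run is a run of $Peel(W,k,\rho)$. By induction it reaches a constraint $A\subseteq W\cup\overline\rho$, at which it either ends, and we are done, or selects $\bar p$. In the latter case $level(p)<k$, and

$$A\text{ has no literal of lower level than }p.\tag{3}$$

Write the reason supplied for $p$ as $\{p\}\cup F\cup U$, where $F\subseteq\overline\rho$ and the literals of $U$ are open at $\rho$, secondary and of lower level than $p$. The constraint $A$ is disjoint from $\overline F$ because it has no $\rho$-true literal, and from $\overline U$ by (3). So the resolution is not blocked, and its resolvent $B\subseteq A\cup F\cup U$ has no $\rho$-true literal.

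The literal $\bar p$ is not in $B$. It cannot come back either, since the primary literals of a reason in $\rho$ are all assigned by $\rho$. The rest of the run is therefore a run of $Peel(B,k,\rho)$. By induction again, it ends with a constraint

$$C\subseteq A\cup U\cup\overline\rho .$$

Suppose that $C$ meets $U$, and let $e$ be any literal of minimum level in $C$. Then $level(e)<level(p)<k$. We have $e\notin U$ because $e$ is primary, and $e\notin A$ by (3). So $e$ is $\rho$-false, and neither line 1 nor line 3 could have ended the run. This contradiction shows that $C\subseteq A\cup\overline\rho\subseteq W\cup\overline\nu$. $\square$

For $p=x_2$, the last three clauses of (2) are the $A$, $B$ and $C$ of this proof.

Next we check that monotone literals play no part in the deduction. A constraint is *handled* when it is taken from the store, generated, or obtained as a resolvent.

**Lemma 3** *Let $p$ be assigned as monotone at $\mu$. No constraint handled during the call $Search(\mu;p)$ has $\bar p$ as a primary literal.*

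**Proof.** Let $W$ be the first exception. It was not generated, by requirement 2. It was not obtained as a resolvent during the call, since one of its antecedents would be an earlier exception. So $W$ was already in the store when $p$ was assigned, and it has a $\mu$-true literal.

Now $W$ was taken from the store either as a $\nu$-contradicted constraint or as a reason for some $q$ at $\nu$, where $\nu$ is a prefix of the current assignment. In the second case $q\ne\bar p$, because $q$ is not currently false. In both cases, then, $\bar p$ is $\nu$-false, and so $\nu$ extends $\mu$. But in both cases $W$ has no $\nu$-true literal, a contradiction. $\square$

**Lemma 4** *Suppose that $Search(\mu)$ calls $Rec\text{-}Resolve(W,V,l,\mu)$, where*

- *$W$ is $(\mu;l)$-contradicted and has $\bar l$ as a primary literal;*
- *$V$ is $(\mu;\bar l)$-contradicted and has $l$ as a primary literal; and*
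- *$l$ is a split, or $V$ is a reason for $l$ at $\mu$.*

*Then the call terminates without getting stuck and returns a $\mu$-contradicted constraint.*

**Proof.** It suffices to show that the loop ends with a constraint $W'$ such that $\bar l\in W'\subseteq W\cup\overline\mu$. The result is then a subset of $(W\cup V\cup\overline\mu)\setminus\{l,\bar l\}$, and so is $\mu$-contradicted.

If nothing blocks the resolution, then $W'=W$. Otherwise, let $b\in W$ be a blocking literal of highest level, and let $k$ be this level. Neither $W$ nor $V$ has a $\mu$-true literal, so $b$ is open at $\mu$. As $b\neq\bar l$, it is secondary. The third hypothesis now gives $k<level(l)$.

Follow the loop for as long as the working constraint has a literal of level below $k$. During this phase:

- The loop does not exit, because $b$ is still present. It is never resolved upon, and $min$ can delete it only together with all literals of lower level.
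- The selected literal $e$ is $\mu$-false. It is primary, it differs from $\bar l$ by its level, and it came from $W$ or from a reason in $\mu$.
- A reason for $\bar e$ is in the store. The literal $\bar e$ was not assigned as split, because $b$ is open and has higher level, and it was not assigned as monotone, by Lemma 3. So it was assigned as unit, and requirement 3 applies.

This phase is thus a run of $Peel(W,k,\mu)$ that never returns at line 3. By Lemma 2 it ends with a constraint $W'\subseteq W\cup\overline\mu$ that has no literal of level below $k$. Since $W'$ is minimal and $k$ is the level of a secondary literal, $W'$ has no literal of level $k$ either. It still contains $\bar l$, which is primary and was never selected.

No literal of $W'\cap W$ blocks the resolution with $V$, by the choice of $k$. No literal of $\overline\mu$ does, because $V$ has no $\mu$-true literal. Hence the loop exits with $W'$. $\square$

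**Lemma 5** *In a run of $Search(\epsilon)$, every call $Search(\mu)$ terminates without getting stuck and returns a deducible $\mu$-contradicted constraint. In particular, $Search(\epsilon)$ returns the empty clause when $\varphi$ is false and the empty term when $\varphi$ is true.*

**Proof.** We use induction on the number of variables open at $\mu$. The claim is clear if the call returns at line 1 or 2. Otherwise some variable is open, and line 3 has a choice available, since the leftmost open variable gives a split. The recursive calls satisfy the claim by induction, so we are done if line 7 returns.

If it does not, then $\bar l$ is primary in $W$ by (1), and $l$ was not assigned as monotone, by Lemma 3. If $l$ was assigned as unit, then $V$ is a reason for $l$ at $\mu$, and so is $(\mu;\bar l)$-contradicted. If $l$ was assigned as split, then the second branch was explored by requirement 1, and $l$ is primary in its result $V$ by (1). In both cases Lemma 4 applies. After a split it applies with either order of the arguments.

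Finally, an $\epsilon$-contradicted constraint has no primary literal, so if it is minimal it is empty. Lemma 1 determines its type. $\square$

We now turn to *Q-DLL*, the search without backjumping or learning that GNT adapt from Cadoli, Giovanardi and Schaerf (1998). Its store is always $\Phi$. It returns FALSE at line 1 and TRUE at line 2, and otherwise assigns a literal as at line 3. It explores the second branch of an existential split when the first returns FALSE, and that of a universal split when the first returns TRUE. An internal node returns the value of its last child.

The *relevant subtree* of a run consists of the nodes which, together with all their ancestors, return the same value as the root. This is GNT's minimal false or minimal true subtree.

GNT's labelling of the nodes is computed by the following instance of *Search*:

- the literals are chosen as in the given run of *Q-DLL*, and *Learn* does nothing;
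- $Flip(W,l)$ is true exactly when the type of $W$ is the quantifier of $l$; and
- line 7 returns $V$ if the two branches give different types, and otherwise prefers $W$.

The last choice is allowed by (1), because when the types differ $l$ is not primary in $V$.

**Theorem 1 (GNT, Theorems 9 and 10)** *Let $\varphi$ be a QBF whose clauses are non-tautological and minimal. List in post-order the labels of the relevant subtree of any run of Q-DLL on $\varphi$.*

- *If $\varphi$ is false, the run returns* FALSE. *The list, completed with the clauses of $\Phi$ and the intermediate resolvents of Rec-Resolve, is a clause resolution deduction of the empty clause.*
- *If $\varphi$ is true, the run returns* TRUE. *The list, with repetitions removed, is a deduction of the empty term by model generation and term resolution.*

**Proof.** By Lemma 5, the labels are well defined. A leaf is labelled by a clause if it returns FALSE and by a term if it returns TRUE, and the label of an internal node has the type of the label of its last child. By induction, *Search* explores the same tree as *Q-DLL*, with clauses at the FALSE nodes and terms at the TRUE nodes.

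The label of an internal node is obtained from clauses of $\Phi$ and from those labels of its children that have the same type. The relevant subtree therefore supplies a deduction of the root label, and Lemma 5 identifies that label. For terms there are no intermediate resolvents: no term is stored and the run is never stuck, so the loop of *Rec-Resolve* is never entered on terms. $\square$

## 4. Backjumping and Learning

Backjumping omits the second branch whenever the first has already returned a $\mu$-contradicted constraint. Accordingly, GNT's procedure *Q-DLL-LN* is the instance of *Search* in which

- unit literals have priority over monotone ones, and these over splits;
- $Flip(W,l)$ is true exactly when $\bar l$ is a primary literal of $W$; and
- after a split, line 8 calls $Rec\text{-}Resolve(V,W,\bar l,\mu)$.

Their conditions on *ModelGenerate* and *Learn* are our requirements 2 and 3. We read their printed code as its accompanying text prescribes: the pivot does not count as a blocking literal, and the lines after the second recursive call refer to the flipped literal.

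Their procedure *Q-DLL-BJ* is the corresponding instance in which *Learn* does nothing. It resolves terms directly, and this agrees with *Rec-Resolve* for the reason given at the end of the proof of Theorem 1.

**Theorem 2 (GNT, Theorems 11 and 12)** *Let $\varphi$ be a QBF whose clauses are non-tautological and minimal, and let ModelGenerate and Learn satisfy requirements 2 and 3. Every run of Q-DLL-BJ or Q-DLL-LN on $\varphi$ from the empty assignment terminates and performs only legal resolutions. Its result is the empty clause when $\varphi$ is false and the empty term when $\varphi$ is true.*

**Proof.** Each such run is a run of $Search(\epsilon)$, so Lemma 5 applies. $\square$

## 5. Conclusions and Related Work

We have proved GNT's theorems without any invariant on the intermediate constraints of *Rec-Resolve*. The proof rests on one decomposition: a run of the loop for $\rho;p$ consists of a run for $\rho$, possibly followed by one resolution on $p$ and a second run for $\rho$. The second run removes every literal that the reason for $p$ brought in and that was not already false.

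The closest work is GNT's, which contains the only earlier correctness proof for *Rec-Resolve* that we know of. Besides the procedures and the example, we take from it the use of contradicted constraints as labels, the choice of a highest blocking literal, and the observation that the primary literals below it were falsified by unit propagation. Lemma 2 replaces the well-founded induction of their appendix.

Other work deals with blocked resolutions by changing the calculus or the algorithm. Zhang and Malik (2002) admit certain tautological resolvents, which leads to the long-distance resolution of Balabanov and Jiang (2012). That calculus underlies the correctness proofs of Peitl, Slivovsky and Szeider (2019) and of Beyersdorff and Böhm (2023). The latter obtain ordinary Q-resolution directly when unit propagation may not skip open universal literals, a restriction that removes the difficulty treated here.

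Van Gelder (2012) showed that the traditional way of repairing blocked resolutions can take exponential time. This is consistent with the double recursion in Lemma 2, which bounds the number of steps by $2^m-1$ for an assignment of length $m$. Lonsing, Egly and Van Gelder (2013) avoid the exponential cost with pseudo unit propagation, which derives the learned constraint by a different sequence of resolutions. The proof given here concerns the original procedure and the original calculus, with monotone literals and with both kinds of learning.
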